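# A Short Proof of a Corrected Convergence Theorem for Three-Step Algorithms for Multivalued Quasi Variational Inclusions

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of a corrected form of Noor's theorem on three-step algorithms for multivalued quasi variational inclusions. The monotonicity, Lipschitz, and step-size hypotheses are unchanged. The existence assertion holds as published. The convergence assertion is false, as a one-dimensional example shows. We prove that the iterates and the selections converge to a given solution if and only if the selections satisfy, up to a vanishing error, an inequality that the original proof uses without justification. This condition is automatic for single-valued operators, and it can always be met by a suitable nearest-point rule.

*Key Words:* variational inclusions; resolvent equations; three-step algorithms; multivalued contractions; convergence.

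## 1. INTRODUCTION

Noor [8–11] studied quasi variational inclusions with two multivalued operators $T$ and $V$ by rewriting them as fixed-point problems for a resolvent. Related existence and convergence results were obtained by Liu *et al.* [6] and by Kazmi and Bhat [3]. The main result of [10], Theorem 3.1, asserts that a solution exists and that a three-step iteration converges to it, together with the elements selected from $T$ and $V$. Its proof takes existence from [8], the equivalence with the resolvent equations from [11], and the convergence of the selections from [9]. It then estimates each of the three steps separately.

That theorem cannot be proved as printed, because its convergence assertion is false (Examples 3.1 and 3.2 below). The algorithm keeps each selection close to its *predecessor*, whereas the proof, at [10, (3.28)], needs it to be close to the *solution*. We therefore prove existence at full strength, and convergence under a necessary and sufficient condition on the selections. This contains the convergence result that the argument of [10] supports once that step is assumed. No hypothesis is added on the operators or on the parameters. One inequality, Lemma 3.1, gives both existence and convergence for Algorithms 3.1 and 3.4 of [10], and the three steps are handled by the convexity of one function. We use only Banach's contraction principle and the basic properties of resolvents.

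The ingredients have earlier sources. The existence argument is that of Nadler [7], and the expansions of squared norms are those of [10]. The fact that a monotone, Hausdorff continuous operator is single-valued goes back to Kenderov [4], and was applied to these inclusions by Liu and Li [5]. Reduction to a contraction is standard for single-valued inclusions; see Zeng *et al.* [14] and Gürsoy [2]. In multivalued fixed-point theory, Sastry and Babu [12] choose selections relative to a given fixed point, and Song and Wang [13] assume a singleton value there. Our contribution is the common short argument, the exact condition, and the counterexamples. We also show that the original selection rule yields a solution when the two inner parameter sequences have bounded variation and the middle-step parameter tends to zero.

## 2. PRELIMINARIES

Throughout, $H\ne\{0\}$ is a real Hilbert space, $C(H)$ is the set of its nonempty compact subsets, and $M$ is the Hausdorff metric. If $X,Y\in C(H)$ and $x\in X$, then a point of $Y$ nearest to $x$ lies within $M(X,Y)$ of $x$.

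The data are $T,V:H\to C(H)$, $g:H\to H$, $N:H\times H\to H$, and an operator $A$ such that each $A(\cdot,u)$ is maximal monotone. For a fixed $\rho>0$, the resolvent $J_{A(u)}=(I+\rho A(\cdot,u))^{-1}$ is single-valued, everywhere defined, and nonexpansive [1]. The inclusion asks for $u\in H$, $w\in T(u)$, $y\in V(u)$ with

$$0\in N(w,y)+A(g(u),u). \tag{2.1}$$

The associated implicit resolvent equation is

$$N(w,y)+\rho^{-1}\big(z-J_{A(u)}z\big)=0. \tag{2.2}$$

DEFINITION 2.1. A *solution* is a quadruple $(z,u,w,y)$ with $w\in T(u)$, $y\in V(u)$, and

$$z=g(u)-\rho N(w,y),\qquad g(u)=J_{A(u)}z. \tag{2.3}$$

The second equation means that $z-g(u)\in\rho A(g(u),u)$. Hence (2.1) holds if and only if (2.3) holds for some $z$. Also, (2.3) implies (2.2).

The next two assumptions are the hypotheses of [10, Theorem 3.1].

*Assumption* 2.1. There are positive constants $\alpha,\beta,\lambda,\mu,\zeta,\sigma,\delta,\nu$ such that, for all values of the variables,

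$$\begin{gathered}
\langle N(w,y)-N(w',y),u-u'\rangle\ge\alpha\|u-u'\|^2\quad\text{if } w\in T(u),\ w'\in T(u'),\\
\|N(w,y)-N(w',y')\|\le\beta\|w-w'\|+\lambda\|y-y'\|,\\
M(T(u),T(u'))\le\mu\|u-u'\|,\qquad M(V(u),V(u'))\le\zeta\|u-u'\|,\\
\langle g(u)-g(u'),u-u'\rangle\ge\sigma\|u-u'\|^2,\qquad \|g(u)-g(u')\|\le\delta\|u-u'\|,\\
\|J_{A(u)}z-J_{A(u')}z\|\le\nu\|u-u'\|.
\end{gathered}$$

The Cauchy–Schwarz inequality gives $\sigma\le\delta$ and $\alpha\le\beta\mu$, so we may put

$$\kappa=\sqrt{1-2\sigma+\delta^2},\quad t=\sqrt{1-2\rho\alpha+\rho^2\beta^2\mu^2},\quad k=2\kappa+\nu,\quad \theta=k+t+\rho\lambda\zeta .$$

*Assumption* 2.2. With $a=\beta^2\mu^2-\lambda^2\zeta^2$ and $b=\alpha-(1-k)\lambda\zeta$,

$$\Big|\rho-\frac ba\Big|<\frac{\sqrt{b^2-ak(2-k)}}{a},\qquad b>\sqrt{ak(2-k)},\qquad \rho\lambda\zeta<1-k .$$

We use this assumption only through its consequence $\theta<1$. Indeed, the first inequality forces $a>0$, and squaring it gives

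$$0>a\rho^2-2b\rho+k(2-k)=t^2-(1-k-\rho\lambda\zeta)^2 .$$

The third inequality then gives $t<1-k-\rho\lambda\zeta$.

## 3. MAIN RESULTS

The statement of [10, Theorem 3.1] names Algorithm 3.1 of that paper, while its proof treats Algorithm 3.4. We cover both. Put

$$S(u,w,y)=g(u)-\rho N(w,y),\qquad Q(u,z)=u-g(u)+J_{A(u)}z,$$

and define maps $U$ and $F$ in either of two ways.

*Form I.* $U(s)=s$ and $F(s,w,y)=Q(s,S(s,w,y))$.

*Form II.* $U(s)$ is the point $u$ with $g(u)=J_{A(u)}s$, and $F(s,w,y)=S(U(s),w,y)$.

Lemma 3.1 shows that Form II is well defined. A *stage* is a triple $P=(s,w,y)$ with $w\in T(U(s))$ and $y\in V(U(s))$. It is *fixed* if $F(P)=s$. By (2.3), the fixed stages correspond exactly to the solutions, with $s=u$ in Form I and $s=z$ in Form II.

ALGORITHM 3.1. Let $\alpha_n,\beta_n,\gamma_n\in[0,1]$ with $\sum\alpha_n=\infty$. Starting from any $s_0\in H$, put $u_n=U(s_n)$ and

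$$\begin{aligned}
x_n&=(1-\gamma_n)s_n+\gamma_nF(P_n), & P_n&=(s_n,w_n,y_n),\\
v_n&=(1-\beta_n)s_n+\beta_nF(\bar P_n), & \bar P_n&=(x_n,\bar w_n,\bar y_n),\\
s_{n+1}&=(1-\alpha_n)s_n+\alpha_nF(\tilde P_n), & \tilde P_n&=(v_n,\eta_n,\xi_n),
\end{aligned}$$

where the selections are made so that $P_n,\bar P_n,\tilde P_n$ are stages.

Noor also requires that, in each of the three sequences of stages, consecutive terms $(s,w,y)$ and $(s',w',y')$ satisfy

$$\|w-w'\|\le M\big(T(U(s)),T(U(s'))\big),\qquad \|y-y'\|\le M\big(V(U(s)),V(U(s'))\big). \tag{3.1}$$

With this rule, Forms I and II are his Algorithms 3.1 and 3.4. Read literally, [10, (3.6), (3.7)] further demand $U(x_n)=x_n$ and $U(v_n)=v_n$. This appears to be a misprint, but such runs are included in Form II. We impose (3.1) only where we say so.

LEMMA 3.1. *Under Assumptions* 2.1 *and* 2.2, *the maps $U$ and $F$ are well defined and Lipschitz continuous in both forms. Let $P=(s,w,y)$ and $P'=(s',w',y')$ be stages, $u=U(s)$, $u'=U(s')$, and $\varepsilon\ge0$. If $\|y-y'\|\le M(V(u),V(u'))+\varepsilon$, then*

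$$\|F(P)-F(P')\|\le\theta\|s-s'\|+\rho\lambda\varepsilon. \tag{3.2}$$

*Proof.* Put $m=\kappa+\nu<1$. For any $u,u'$ and $h=u-u'$, expanding the square gives $\|h-(g(u)-g(u'))\|\le\kappa\|h\|$. Hence

$$\|Q(u,z)-Q(u',z')\|\le m\|h\|+\|z-z'\|. \tag{3.3}$$

In Form II, $U(s)$ is therefore the unique fixed point of the contraction $Q(\cdot,s)$, and

$$\|U(s)-U(s')\|\le\|s-s'\|/(1-m).$$

Thus $U$ and $F$ are Lipschitz in both forms.

Next, for any $u$ and $y$, the map $N(\cdot,y)$ is constant on $T(u)$. To see this, take $p,q\in T(u)$ and put $d=N(p,y)-N(q,y)$. For $\tau>0$ choose $p_\tau\in T(u-\tau d)$ with $\|p_\tau-p\|\le\mu\tau\|d\|$. Monotonicity gives $\langle N(p_\tau,y)-N(q,y),d\rangle\le0$, and letting $\tau\to0$ gives $d=0$.

In proving (3.2) we may thus take $w'$ nearest to $w$ in $T(u')$, so that $\|w-w'\|\le\mu\|h\|$. Expanding the square gives $\|h-\rho(N(w,y)-N(w',y))\|\le t\|h\|$. By the triangle inequality,

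$$\begin{aligned}
\|S(u,w,y)-S(u',w',y')\|&\le(\kappa+t)\|h\|+\rho\lambda\|y-y'\|\\
&\le(\theta-m)\|h\|+\rho\lambda\varepsilon .
\end{aligned} \tag{3.4}$$

In Form I, (3.2) follows by inserting (3.4) into (3.3). In Form II it follows from (3.4), because $(\theta-m)/(1-m)\le\theta$. ∎

THEOREM 3.1. *Let Assumptions* 2.1 *and* 2.2 *hold.*

(a) *A solution exists. In particular,* (2.1) *and* (2.2) *are solvable.*

(b) *Let $(z,u,w,y)$ be any solution and $(s,w,y)$ its fixed stage. A run of Algorithm* 3.1, *in either form, satisfies*

$$s_n,x_n,v_n\to s,\qquad u_n\to u,\qquad y_n,\bar y_n,\xi_n\to y \tag{3.5}$$

*in norm if and only if there are nonnegative $\varepsilon_n\to0$ such that each of the three stages $(s',w',y')$ of step $n$ satisfies*

$$\|y'-y\|\le M\big(V(U(s')),V(u)\big)+\varepsilon_n. \tag{3.6}$$

(c) *When* (3.5) *holds, $w_n,\bar w_n,\eta_n\to w$ if and only if the analogue of* (3.6) *holds with $T,w',w$ in place of $V,y',y$.*

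*Proof.* (a) Start from any stage $\hat P_0$ and define stages $\hat P_n=(\hat s_n,\hat w_n,\hat y_n)$ by setting $\hat s_{n+1}=F(\hat P_n)$ and selecting $\hat w_{n+1},\hat y_{n+1}$ nearest to $\hat w_n,\hat y_n$. By (3.2) with $\varepsilon=0$, the increments of $\hat s_n$ are $O(\theta^n)$. So are those of $\hat w_n$ and $\hat y_n$, since $T\circ U$ and $V\circ U$ are Lipschitz. Hence $\hat P_n$ converges to some $P=(s,w,y)$. We have

$$\operatorname{dist}\big(y,V(U(s))\big)\le\|y-\hat y_n\|+M\big(V(U(\hat s_n)),V(U(s))\big)\to0,$$

and likewise for $w$, so $P$ is a stage. It is fixed because $F$ is continuous.

(b) Assume (3.6). Given $\varepsilon\ge0$, put $r=\rho\lambda\varepsilon/(1-\theta)$ and consider the convex function

$$\varphi(x)=\max\{\|x-s\|-r,\,0\}.$$

Whenever $\varepsilon_n\le\varepsilon$, inequality (3.2) gives $\varphi(F(P'))\le\theta\varphi(s')$ for each stage $P'=(s',w',y')$ of step $n$. Convexity now yields, in turn,

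$$\varphi(x_n)\le\varphi(s_n),\qquad \varphi(v_n)\le\varphi(s_n),\qquad \varphi(s_{n+1})\le\big(1-(1-\theta)\alpha_n\big)\varphi(s_n). \tag{3.7}$$

For each $\varepsilon>0$ this holds for all large $n$, and $\sum\alpha_n=\infty$ forces $\varphi(s_n)\to0$. As $r$ can be arbitrarily small, $s_n,x_n,v_n\to s$. The rest of (3.5) follows from (3.6) and the continuity of $U$ and $V$. For the converse, let $\varepsilon_n$ be the largest of the distances from $y_n,\bar y_n,\xi_n$ to $y$.

(c) Apply the last two sentences to $T$. ∎

With $\varepsilon_n=0$, condition (3.6) is the inequality used at [10, (3.28)]. We now give two situations in which it holds.

COROLLARY 3.1. *Let Assumptions* 2.1 *and* 2.2 *hold.*

(i) *Suppose that $V(u)$ is a singleton for some solution. Then every run satisfies* (3.5), *and under* (3.1) *the sequence $w_n$ converges to a point of $T(u)$. If $T(u)$ is also a singleton, then $w_n,\bar w_n,\eta_n\to w$, so* [10, Theorem 3.1] *holds as printed.*

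(ii) *For arbitrary $T$ and $V$, choose the selections at step $n$ nearest to the points $\hat w_n$ and $\hat y_n$ constructed in the proof of Theorem* 3.1(a). *Then* (3.5) *holds and $w_n,\bar w_n,\eta_n\to w$, for the solution constructed there.*

*Proof.* (i) If $V(u)=\{y\}$, then (3.6) holds with $\varepsilon_n=0$ by the definition of $M$. The same applies to $T$. With $\varepsilon=0$, the last inequality of (3.7) telescopes to give

$$\sum\|s_{n+1}-s_n\|\le2\sum\alpha_n\|s_n-s\|\le\frac{2\|s_0-s\|}{1-\theta}.$$

Under (3.1), $w_n$ is therefore Cauchy, and its limit lies in $T(u)$ as in part (a).

(ii) If $y'$ is nearest to $\hat y_n$ in $V(u')$, then

$$\|y'-y\|\le\operatorname{dist}(\hat y_n,V(u'))+\|\hat y_n-y\|\le M(V(u'),V(u))+2\|\hat y_n-y\|.$$

This is (3.6), and the same estimate holds for $T$. ∎

Part (ii) shows that the condition can always be met without knowing a solution. It is not meant as an efficient method, since $\hat P_n$ already converges to one.

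The next two examples show that rule (3.1) cannot replace the conditions in (b) and (c). In both, $g=I$, $A=0$, and $\rho=\frac12$. Thus $U=I$ and the two forms coincide, even under the literal reading of [10]. We take $\alpha=\beta=\lambda=\sigma=\delta=1$ and $\zeta=\nu=\frac1{10}$, so that $k=0.1$ and $b=0.91$.

EXAMPLE 3.1. Let $H=\mathbb R$, $N(w,y)=w+y$, $T(u)=\{u\}$, and $V(u)=\{0,1\}$. Assumption 2.1 holds with $\mu=1$. Assumption 2.2 holds because $a=0.99$ and $b^2-ak(2-k)=0.64$. The solutions have $u=0$ or $u=-1$, and $F(s,w,y)=(s-y)/2$ on stages.

The selections $y_n=\xi_n=0$ and $\bar y_n=1$ obey (3.1). With $\alpha_n=\gamma_n=\frac12$ they give

$$32u_{n+1}=24u_n-\beta_n(5u_n+4). \tag{3.8}$$

Let $\beta_n$ alternate between $\frac13$ and $\frac23$. A limit $u$ would satisfy $\frac13(5u+4)=\frac23(5u+4)=-8u$, which is impossible. So $u_n$ diverges. If instead $\beta_n=\frac12$, then $u_n\to-\frac4{21}$, which is not a solution.

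Requiring equal initial selections does not help. Replace $V(u)$ by $\{0,\psi(u)\}$, where $\psi(u)=\min\{1,\max\{0,2-u/10\}\}$, and take $u_0=100$, $y_n=\xi_n=0$, and $\bar y_n=\psi(x_n)$. The assumptions and (3.1) still hold, and $y_0=\bar y_0=\xi_0=0$. Since $u_{n+1}\le\frac34\max\{u_n,0\}$, we have $\psi(x_n)=1$ for all large $n$, and (3.8) applies again.

EXAMPLE 3.2. Let $H=\ell^2$, let $B$ be the right shift, and let $e$ be the first unit vector. Put $V(u)=\{0\}$, $N(w,y)=B^*w$, and

$$T(u)=\{Bu+\tau e:0\le\tau\le1+\|u\|\}.$$

Then $N(w,y)=u$ for $w\in T(u)$, and

$$M(T(u),T(u'))^2=\|u-u'\|^2+(\|u\|-\|u'\|)^2.$$

Both assumptions hold with $\mu=\sqrt2$, since $a=1.99$ and $b^2-ak(2-k)=0.45$. On stages, $F(s,w,y)=s/2$.

Take $\|u_0\|=1$, $\alpha_n=1/(n+2)$, and $\beta_n=\frac12$, with $\gamma_n=\frac13$ for even $n$ and $\gamma_n=\frac23$ for odd $n$. Then $\|u_n\|$ decreases and $\|u_n\|\ge1/(n+1)$. For even $n$,

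$$\|x_n\|-\|x_{n+1}\|=\tfrac56\|u_n\|-\tfrac23\|u_{n+1}\|\ge\frac1{6(n+1)}.$$

Rule (3.1) permits $w_n=Bu_n$, $\eta_n=Bv_n$, and $\bar w_n=Bx_n+\tau_ne$, for any $\tau_n\in[0,1]$ with $|\tau_{n+1}-\tau_n|\le\big|\|x_{n+1}\|-\|x_n\|\big|$. These bounds have infinite sum, so $\tau_n$ can visit both $0$ and $1$ infinitely often. Thus $\bar w_n$ may diverge even when $V$ is single-valued.

Finally, Lemma 3.1 also shows what rule (3.1) gives for general $T$ and $V$ when the parameters do not oscillate. This result is not needed for Theorem 3.1.

THEOREM 3.2. *Let Assumptions* 2.1 *and* 2.2 *and rule* (3.1) *hold, and let $\{\beta_n\}$ and $\{\gamma_n\}$ have bounded variation. Then $P_n$, $\bar P_n$, and $\tilde P_n$ converge to stages. If also $\beta_n\to0$, then $(u_n,\eta_n,\xi_n)$ converges to a triple solving* (2.1).

*Proof.* Fix a solution $(z,u,w,y)$. Every stage satisfies the inequality in (3.6) with error $\varepsilon=\operatorname{diam}V(u)$. By (3.7), the iterates and the values of $F$ along the run are bounded. Write $\Delta$ for the forward difference. We have

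$$\Delta x_n=(1-\gamma_{n+1})\Delta s_n+\gamma_{n+1}\Delta F(P_n)+(\Delta\gamma_n)\big(F(P_n)-s_n\big),$$

and similarly for $\Delta v_n$. By (3.1), Lemma 3.1 applies to consecutive stages with $\varepsilon=0$. Hence $\|\Delta x_n\|$ and $\|\Delta v_n\|$ are at most $\|\Delta s_n\|+e_n$, with $\sum e_n<\infty$.

Put $d_n=F(\tilde P_n)-s_n$. Then $\Delta s_n=\alpha_nd_n$ and $d_{n+1}=(1-\alpha_n)d_n+\Delta F(\tilde P_n)$, so

$$\|d_{n+1}\|\le\big(1-(1-\theta)\alpha_n\big)\|d_n\|+e_n .$$

Summation gives $\sum\alpha_n\|d_n\|<\infty$. Thus $s_n,x_n,v_n$ have summable increments, and by (3.1) so do all the selections. The limits are stages, as in Theorem 3.1(a). The sequence $d_n$ converges, and its limit is $0$ because $\sum\alpha_n=\infty$. If $\beta_n\to0$, then $v_n-s_n\to0$, so the limit of $\tilde P_n$ is fixed. ∎

*Remark* 3.1. The case $\beta_n=\frac12$ of Example 3.1 shows that the hypothesis $\beta_n\to0$ cannot be omitted from the last assertion of Theorem 3.2.
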